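\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\lb}{\overline{\lambda}}

\title{\LARGE\bf The Minimax Regret of Decentralized Safe Pricing\\ for Network Utility Maximization is $\Theta(\log T/\log\log T)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study network utility maximization through posted prices when each link sees only its own load and no capacity may ever be exceeded. For this model, Turan and Alizadeh proposed the safe dual gradient method (SDGM) and proved a regret of ${\cal O}(\sqrt T)$. Later work reached ${\cal O}(\log T)$ using a central coordinator, personalized prices, and utilities with Lipschitz Hessians. We show that the minimax regret of the original model is $\Theta(\log T/\log\log T)$. The SDGM attains this rate, with no added assumptions and no knowledge of the horizon, when its step sizes follow a factorial staircase. The matching lower bound holds on a network with two links, even for randomized algorithms that may fail with constant probability. Given one strictly safe initial price, we also attain the same rate for constraint matrices with arbitrary real entries.
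\end{abstract}

\section{INTRODUCTION}

Network utility maximization (NUM) models the sharing of capacity in communication and power networks \cite{kelly,low}. Much of its appeal comes from dual decomposition. Each link posts a price, each user responds to the total price of its route, and each link revises its price after measuring its own load. The utilities stay private and the links need not communicate.

Standard price updates, including accelerated ones \cite{beck}, may overload links before they converge. This is unacceptable when every posted price produces real consumption and the capacities are physical limits. Turan and Alizadeh \cite{sdgm} addressed the issue with the safe dual gradient method (SDGM), which is fully decentralized and keeps the demand feasible in every round. For strongly concave utilities and a binary constraint matrix, their main theorem bounds the regret by ${\cal O}(\sqrt T)$. They left faster safe methods and real constraint matrices as open directions.

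This paper determines the optimal dependence on $T$ in their model. We make the following contributions:
\begin{itemize}
\item Under the assumptions of \cite{sdgm}, the SDGM with a new step-size schedule is safe and has regret ${\cal O}(\log T/\log\log T)$ (Theorem~\ref{thm:upper}).
\item Every safe algorithm in which links use only their own observations has worst-case regret $\Omega(\log T/\log\log T)$ (Theorem~\ref{thm:lower}). On the network used in the proof, the two bounds also agree in their dependence on the price range and the curvature.
\item A different decentralized update is safe and attains the same rate for every real constraint matrix, provided it starts from a strictly safe price (Theorem~\ref{thm:real}).
\end{itemize}

The rate has a simple source. A link cannot tell whether its neighbors are still lowering their prices, so it must keep a safety margin in case they are. Large margins waste capacity, while small margins force the neighbors to move slowly. If the margin is divided by $B$ from one phase to the next, the first effect costs about $\log T/\log B$ and the second about $B$. The two balance at $\log T/\log\log T$. The main step in the upper bound is to show that the cost $B$ is paid once in total and not once per phase.

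\noindent\textbf{Related work:}
\begin{enumerate}
\item \emph{Safe pricing:} The best earlier rate that we know is the ${\cal O}(\log T)$ regret of Turan, Hutchinson, and Alizadeh \cite{spnum}. Their coordinator observes each user's demand and sets a separate price for each user, and the utilities must be smooth with Lipschitz Hessians. Theorem~\ref{thm:upper} gives a smaller order of regret with link prices, one bit of local feedback per link and round, and no smoothness. On the other hand, \cite{spnum} covers vector demands and nonlinear constraints, which we do not. Safe pricing with bandit feedback is studied in \cite{bandit}.
\item \emph{Feasible distributed methods:} The algorithms of \cite{wu1,wu2} also maintain feasibility. There the agents exchange messages and follow a prescribed update, whereas our users only best-respond to prices.
\item \emph{Tools:} The update rule, the feasibility argument (Proposition~\ref{prop:safe}), and the one-step descent estimate (Lemma~\ref{lem:descent}) are from \cite{sdgm}, with small changes. Lemma~\ref{lem:level} is a property of Kurdyka--\L ojasiewicz type. Bolte et al.\ \cite{bolte} related such properties to distances between sublevel sets and showed that smooth convex functions may lack them. We obtain one uniformly over all NUM duals from Hoffman's bound \cite{hoffman}. For real matrices we use the boundedness of successive projections onto hyperplanes \cite{adw,meshulam}. Phases with rapidly shrinking price steps also appear in single-item posted pricing \cite{kl}.
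\end{enumerate}

\noindent\textbf{Paper Organization:} Section~\ref{sec:setup} gives the model and Section~\ref{sec:alg} the algorithm, which Section~\ref{sec:analysis} analyzes. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:real} treats real matrices.

\noindent\textbf{Notation and Basic Definitions:} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $p$-norm, and $e_m\in\mathbb R^m$ for the all-ones vector. Inequalities and the positive part $[\cdot]_+$ apply entrywise. The orthogonal projector onto a subspace ${\cal V}$ is $P_{\cal V}$. We set
\begin{equation}
K_T=\min\{k\ge1:\ k!\ge T\}=(1+o(1))\frac{\ln T}{\ln\ln T}.
\end{equation}

\begin{definition}
A function $h$ is \textbf{$\mu$-strongly concave} on an interval if $h(x)+\mu x^2/2$ is concave there.
\end{definition}

\section{PROBLEM SETUP}\label{sec:setup}

There are $n$ users and $m$ links, and the NUM problem is
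\begin{equation}\label{eq:num}
f^\star=\max_{x\in{\cal X}}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad Ax\le c .
\end{equation}
Here ${\cal X}=\prod_i{\cal X}_i$ and ${\cal X}_i=[\underline x_i,\overline x_i]$, where $\underline x_i\ge0$ and $\overline x_i$ may be infinite. Each $f_i$ is continuous, increasing, and concave. Until Section~\ref{sec:real}, $A\in\{0,1\}^{m\times n}$. Its columns $a_1,\dots,a_n$ are nonzero, and \eqref{eq:num} is feasible. Let ${\cal Y}_i=[\underline x_i,\hat x_i]$ be the range of $x_i$ over the feasible set.

In round $t$ the links post $\lambda^t\in\mathbb R^m_+$. User $i$ sees $p_i^t=a_i^\top\lambda^t$ and demands a maximizer $x_i^t$ of $f_i(x)-p_i^tx$ over ${\cal X}_i$. Ties are broken by a fixed rule, and the demand is $\infty$ if there is no maximizer. Demand is therefore a nonincreasing function of the price. Link $j$ then observes its slack $s_j^t$, where $s^t=c-Ax^t$. A run is \emph{safe} if $s^t\ge0$ in every round, and its regret is
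\begin{equation}
R(T)=\sum_{t=1}^T\big(f^\star-f(x^t)\big).
\end{equation}

We keep two of the three assumptions of \cite{sdgm}, with known constants $\mu,\lb>0$. The third, Slater's condition, is not needed. Let $\Lambda=[0,\lb]^m$.

\begin{assumption}\label{ass:sc}
Each $f_i$ is $\mu$-strongly concave on ${\cal Y}_i$.
\end{assumption}

\begin{assumption}\label{ass:cap}
If $\lambda\in\Lambda$ and $\lambda_j=\lb$, then the users of link $j$ demand at most $c_j$ in total.
\end{assumption}

The next definition captures the information structure of dual decomposition.

\begin{definition}
An algorithm is \textbf{link-local} if each $\lambda_j^t$ is a measurable function of $s_j^1,\dots,s_j^{t-1}$ and of a random seed shared by all links. These functions may depend on $A$, $c$, ${\cal X}$, the known constants, and the horizon, but not on the utilities.
\end{definition}

We use the dual function
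\begin{equation}
q(\lambda)=c^\top\lambda+\sum_{i}q_i(a_i^\top\lambda),\quad q_i(p)=\max_{x\in{\cal Y}_i}\big(f_i(x)-px\big).
\end{equation}
By strong concavity, the maximizer $g_i(p)$ in $q_i$ is unique, nonincreasing, and $1/\mu$-Lipschitz, and $q_i'=-g_i$. Hence $q$ is convex and
\begin{equation}\label{eq:smooth}
q(\lambda+h)\le q(\lambda)+\nabla q(\lambda)^\top h+\|A^\top h\|^2/(2\mu).
\end{equation}
By concavity, $g_i(p_i^t)=\min\{x_i^t,\hat x_i\}$. Thus $\nabla q(\lambda^t)=s^t$ and $q(\lambda^t)=f(x^t)+(\lambda^t)^\top s^t$ whenever $x^t$ is feasible.

Fix a minimizer $\lambda^\star$ of $q$ over $\Lambda$, and put $G(\lambda)=q(\lambda)-q(\lambda^\star)$ and $G_t=G(\lambda^t)$.

\section{SAFE DUAL GRADIENT METHOD WITH STAIRCASE STEP SIZES}\label{sec:alg}

Algorithm~\ref{alg:sdgm} is the SDGM of \cite{sdgm}, written for general step sizes $\delta_t$. It is deterministic and link-local.

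\begin{algorithm}[t]
\caption{SDGM \cite{sdgm} with step sizes $\delta_t\in(0,\lb]$}
\label{alg:sdgm}
\begin{algorithmic}[1]
\State $\lambda^1=\lb e_m$
\For{$t=1,2,\dots$ and each link $j$ in parallel}
\State Post $\lambda_j^t$ and let $\Delta_j^t=\delta_t[AA^\top e_m]_j/\mu$
\If{$s_j^t>\Delta_j^t$}
\State $\lambda_j^{t+1}=[\lambda_j^t-\delta_t]_+$
\Else
\State $\lambda_j^{t+1}=\min\{\lb,\ \lambda_j^t+(m-1)\delta_t\}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Our schedule depends on the network through one number. Let $H\ge1$ bound the absolute values of the entries of $B^{-1}$ for all invertible $m\times m$ submatrices $B$ of $[A\ \ I]$, and set
\begin{equation}
\chi=H\Big(m+\sum_{j,i}|A_{ji}|\Big)\big\lceil\log_2(4(n+m))\big\rceil\ \ge 3.
\end{equation}
For binary $A$, Cramer's rule and Hadamard's inequality allow $H=m^{m/2}$. For totally unimodular $A$ we may take $H=1$. This covers routes that are directed paths in a tree, as in line networks and radial feeders.

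\begin{definition}
The \textbf{staircase} with initial step $\gamma\in(0,\lb]$ consists of phases $k=1,2,\dots$. Phase $k$ lasts $M\,k!$ rounds, where $M=\lceil7\chi\lb/\gamma\rceil$, and uses the step size $\delta_t=\gamma_k:=\gamma/k!$.
\end{definition}

Two properties of the staircase matter. First, the step sizes in each phase sum to $M\gamma$, and $7\chi\lb\le M\gamma\le8\chi\lb$. This turns out to be enough for the prices to settle, however small the step is. Second, the first $T$ rounds lie in the first $K_T$ phases.

\section{FEASIBILITY AND REGRET ANALYSIS}\label{sec:analysis}

\subsection{Feasibility Analysis}

The following is Proposition~1 of \cite{sdgm}. We include a proof to confirm that strong concavity on ${\cal Y}_i$ suffices.

\begin{proposition}\label{prop:safe}
Under Assumptions~\ref{ass:sc} and~\ref{ass:cap}, Algorithm~\ref{alg:sdgm} is safe for every sequence of step sizes.
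\end{proposition}
\begin{proof}
Assumption~\ref{ass:cap} makes $x^1$ feasible. Suppose $x^t$ is feasible, and let $y_i=g_i(p_i^{t+1})=\min\{x_i^{t+1},\hat x_i\}$. Each link $j$ falls into one of two cases.
\begin{enumerate}
\item $s_j^t>\Delta_j^t$. The price of user $i$ falls by at most $\delta_t[A^\top e_m]_i$, so $[Ay]_j\le[Ax^t]_j+\Delta_j^t<c_j$.
\item $s_j^t\le\Delta_j^t$. Either $\lambda_j^{t+1}=\lb$, or $\lambda_j$ rises by $(m-1)\delta_t$ and no user of link $j$ sees a lower price. Either way, $[Ax^{t+1}]_j\le c_j$.
\end{enumerate}
It remains to show that $x^{t+1}=y$. If $x_i^{t+1}>\hat x_i$, then $\hat x_i<\overline x_i$, so some link $j$ of user $i$ has $\hat x_i+\sum_{i'\ne i}A_{ji'}\underline x_{i'}=c_j$. Then $[Ay]_j\ge c_j$ and $[Ax^{t+1}]_j>c_j$, which contradicts both cases.
\end{proof}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:sc} and~\ref{ass:cap}, run Algorithm~\ref{alg:sdgm} on the staircase with $\gamma=\lb$. Then every $x^t$ is feasible, and for all $T\ge1$,
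\begin{equation}
R(T)\le\lb\|c\|_1+40\,\chi C\,\lb^2K_T={\cal O}\Big(\frac{\log T}{\log\log T}\Big),
\end{equation}
where $C=2m^2\|A^\top e_m\|^2/\mu$.
\end{theorem}

The proof measures progress by
\begin{equation}
W_t=\sum_{j=1}^m s_j^t\min\{\lambda_j^t,\delta_t\}.
\end{equation}
If $x^t$ is feasible, $\lambda^t\in\Lambda$, and $\delta_t\le\lb$, then
\begin{equation}\label{eq:gap}
\max\{f^\star-f(x^t),\,G_t\}\le(\lambda^t)^\top s^t\le\frac{\lb}{\delta_t}W_t .
\end{equation}
The first inequality follows from weak duality, $f^\star\le q(\lambda^t)$, and from convexity, $G_t\le(\lambda^t-\lambda^\star)^\top s^t$. The second holds term by term.

\begin{lemma}\label{lem:descent}
Algorithm~\ref{alg:sdgm} satisfies
\begin{equation}\label{eq:descent}
G_{t+1}\le G_t-W_t+C\delta_t^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $h=\lambda^{t+1}-\lambda^t$. If $s_j^t>\Delta_j^t$, then $h_j=-\min\{\lambda_j^t,\delta_t\}$. Otherwise $0\le s_j^t\le\Delta_j^t$ and $h_j+\min\{\lambda_j^t,\delta_t\}\le m\delta_t$. Since $\sum_j\Delta_j^t=\delta_t\|A^\top e_m\|^2/\mu$, we obtain
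\begin{equation*}
(s^t)^\top h\le-W_t+m\delta_t^2\|A^\top e_m\|^2/\mu .
\end{equation*}
Also $\|h\|_\infty\le m\delta_t$, so $\|A^\top h\|\le m\delta_t\|A^\top e_m\|$. Now apply \eqref{eq:smooth}.
\end{proof}

Call a run \emph{$C$-regular} if it is safe, its prices stay in $\Lambda$, its step sizes lie in $(0,\lb]$, and \eqref{eq:descent} holds in every round. Lemmas~\ref{lem:level}--\ref{lem:sum} use nothing else about the algorithm, and they hold for any real $A$ and any $C>0$.

For a $C$-regular run, \eqref{eq:gap} and \eqref{eq:descent} give
\begin{equation}\label{eq:fw}
G_{t+1}\le(1-\delta_t/\lb)\,G_t+C\delta_t^2 .
\end{equation}
This recursion charges a total step size of order $\lb$ for each halving of $G_t$, which leads only to logarithmic regret. The next lemma shows that the distance needed for \emph{all} halvings together is bounded, uniformly over the utilities.

\begin{lemma}\label{lem:level}
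There are numbers $d_\ell\ge0$, $\ell\in\mathbb Z$, with $\sum_\ell d_\ell\le\chi\lb$ and the following property. For each $\lambda\in\Lambda$ with $G(\lambda)\le2^\ell$, there is $\lambda'\in\Lambda$ with $G(\lambda')\le2^{\ell-2}$ and $\|\lambda-\lambda'\|_\infty\le d_\ell$.
\end{lemma}
\begin{proof}
Let $b_1,\dots,b_N$ be the columns of $[A\ \ I]$, where $N=n+m$. With $p_i^\star=a_i^\top\lambda^\star$, define
\begin{align*}
\phi_i(z)&=q_i(z)-q_i(p_i^\star)-q_i'(p_i^\star)(z-p_i^\star),&&i\in[n],\\
\phi_{n+j}(z)&=[\nabla q(\lambda^\star)]_j\,(z-\lambda_j^\star),&&j\in[m].
\end{align*}
Then $G(\lambda)=\sum_{r}\phi_r(b_r^\top\lambda)$. Each $\phi_r$ is convex and vanishes at $b_r^\top\lambda^\star$. It is nonnegative on the interval $b_r^\top\Lambda$, by convexity of $q_r$ if $r\le n$ and by optimality of $\lambda^\star$ over the box if $r>n$.

For $v>0$, let $J_r(v)=\{z\in b_r^\top\Lambda:\phi_r(z)\le v\}$. These closed intervals grow with $v$, and their total length $\omega(v)=\sum_r|J_r(v)|$ is at most $\lb\sum_r\|b_r\|_1$. The polytope
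\begin{equation*}
{\cal P}(v)=\{\lambda:\ b_r^\top\lambda\in J_r(v)\text{ for all }r\}\subseteq\Lambda
\end{equation*}
contains every $\lambda\in\Lambda$ with $G(\lambda)\le v$, and $G\le Nv$ on ${\cal P}(v)$.

We need Hoffman's bound in the form
\begin{equation}\label{eq:hoffman}
\min_{\lambda'\in{\cal P}(v)}\|\lambda-\lambda'\|_\infty\le H\sum_r\operatorname{dist}\big(b_r^\top\lambda,J_r(v)\big).
\end{equation}
To verify it, let $\lambda\notin{\cal P}(v)$ and let $\lambda'$ attain the minimum. The normal cone of ${\cal P}(v)$ at $\lambda'$ contains a vector $y$ with $\|y\|_1=1$ and $y^\top(\lambda-\lambda')=\|\lambda-\lambda'\|_\infty$. By Carath\'eodory's theorem, $y$ is a nonnegative combination of linearly independent active outer normals $\pm b_r$. Completing these to a basis with columns of $I$ shows that each coefficient is at most $H$. Each active normal satisfies $\pm b_r^\top(\lambda-\lambda')\le\operatorname{dist}(b_r^\top\lambda,J_r(v))$, and \eqref{eq:hoffman} follows.

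Let $\nu=\lceil\log_2(4N)\rceil$ and $d_\ell=H\big(\omega(2^\ell)-\omega(2^{\ell-\nu})\big)$. If $G(\lambda)\le2^\ell$, then $b_r^\top\lambda\in J_r(2^\ell)$, so its distance to $J_r(2^{\ell-\nu})$ is at most the difference of the two lengths. By \eqref{eq:hoffman}, $\lambda$ is within $d_\ell$ of ${\cal P}(2^{\ell-\nu})$, on which $G\le2^{\ell-2}$. Telescoping gives $\sum_\ell d_\ell\le H\nu\sup_v\omega(v)\le\chi\lb$.
\end{proof}

We say that $G_t$ lies in \emph{band} $\ell$ if $2^{\ell-1}<G_t\le2^\ell$. In that case take $\lambda'$ from Lemma~\ref{lem:level}. Convexity, $s^t\ge0$, and $\lambda'\ge0$ give
\begin{equation*}
2^{\ell-2}<\sum_js_j^t(\lambda_j^t-\lambda_j')\le\sum_js_j^t\min\{\lambda_j^t,d_\ell\}.
\end{equation*}
The last sum is at most $\max\{1,d_\ell/\delta_t\}W_t$, so
\begin{equation}\label{eq:band}
W_t>\frac{2^{\ell-2}\,\delta_t}{\max\{\delta_t,d_\ell\}} .
\end{equation}
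For $\delta>0$ define the threshold
\begin{equation}
\theta(\delta)=\max\big\{2^\ell:\ \ell\in\mathbb Z,\ 2^\ell<8C\delta\max\{\delta,d_\ell\}\big\}.
\end{equation}
The maximum exists because the $d_\ell$ are bounded, and $\theta(\delta)\ge4C\delta^2$. By \eqref{eq:band} and \eqref{eq:descent}, respectively,
\begin{align}
G_t>\theta(\delta_t)&\ \Longrightarrow\ W_t>2C\delta_t^2,\label{eq:above}\\
G_t\le\theta(\delta_t)&\ \Longrightarrow\ G_{t+1}\le\tfrac54\theta(\delta_t).\label{eq:below}
\end{align}
We now show that one phase suffices to reach the threshold, and that the normalized thresholds are summable.

\begin{lemma}\label{lem:settle}
Consider a $C$-regular run.
\begin{enumerate}
\item[(a)] If $G_t\le C\lb^2$, $\delta_t=\dots=\delta_{t'-1}=\delta$, and $t'-t\ge6\chi\lb/\delta$, then $G_{t'}\le\frac54\theta(\delta)$.
\item[(b)] If $0<\gamma_1\le\lb$ and $0<\gamma_{k+1}\le\gamma_k/2$ for all $k$, then $\sum_k\theta(\gamma_k)/\gamma_k\le22\,C\chi\lb$.
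\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $\theta=\theta(\delta)$. In a round $\tau$ with $G_\tau>\theta$, \eqref{eq:descent} and \eqref{eq:above} show that $G$ falls by at least $W_\tau/2$. Together with \eqref{eq:below}, this means that once $G\le\theta$, it stays at most $\frac54\theta$ through time $t'$.

It remains to count the rounds before $G\le\theta$ first holds. During these rounds $G$ decreases. Band $\ell$ has width $2^{\ell-1}$, so by \eqref{eq:band} at most $1+4\max\{1,d_\ell/\delta\}\le5+4d_\ell/\delta$ of them lie in that band. The bands visited satisfy $8C\delta^2\le2^\ell<2C\lb^2$, so there are at most $[2\log_2(\lb/\delta)-1]_+\le\lb/\delta$ such bands. The count is therefore at most $(5+4\chi)\lb/\delta<6\chi\lb/\delta$.

(b) If $\theta(\gamma_k)=2^\ell$, then $2^\ell/\gamma_k<8C\gamma_k$ or $2^\ell/\gamma_k<8Cd_\ell$. Terms of the first kind sum to at most $16C\lb$. For a fixed $\ell$, successive terms of the second kind at least double and stay below $8Cd_\ell$, so they sum to at most $16Cd_\ell$. The total is at most $16C(1+\chi)\lb\le22C\chi\lb$.
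\end{proof}

\begin{lemma}\label{lem:sum}
A $C$-regular run on the staircase with initial step $\gamma$ and with $G_2\le C\lb^2$ satisfies
\begin{equation*}
R(T)\le\lb G_1/\gamma+40\,\chi C\,\lb^2K_T .
\end{equation*}
\end{lemma}
\begin{proof}
By \eqref{eq:fw} and induction, $G_t\le C\lb^2$ for all $t\ge2$. Let $t_k$ be the first round of phase $k$. Even without that round, the phase has at least $6\chi\lb/\gamma_k$ rounds. Lemma~\ref{lem:settle}(a) therefore gives $G_{t_{k+1}}\le\frac54\theta(\gamma_k)$.

By \eqref{eq:gap} and \eqref{eq:descent}, the regret of phase $k$ is at most
\begin{equation*}
\frac{\lb}{\gamma_k}\sum_{t=t_k}^{t_{k+1}-1}W_t\le\frac{\lb\,G_{t_k}}{\gamma_k}+C\lb M\gamma .
\end{equation*}
Every round has nonnegative regret, so we may sum over the complete phases $k\le K_T$. Using $\gamma_k=\gamma_{k-1}/k$ and $M\gamma\le8\chi\lb$, we get
\begin{equation*}
R(T)\le\frac{\lb G_1}{\gamma}+\frac54\lb K_T\sum_{k\ge1}\frac{\theta(\gamma_k)}{\gamma_k}+8\chi C\lb^2K_T .
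\end{equation*}
Lemma~\ref{lem:settle}(b) completes the proof.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:upper}:} The run is $C$-regular by Proposition~\ref{prop:safe} and Lemma~\ref{lem:descent}. Since $\delta_1=\lb$, \eqref{eq:fw} gives $G_2\le C\lb^2$. Since $s^1\le c$, \eqref{eq:gap} gives $G_1\le\lb\|c\|_1$. Apply Lemma~\ref{lem:sum}. \hfill$\blacksquare$

\begin{remark}\label{rem:log}
If $\chi$ is large relative to the horizon, the steps $\delta_t=2\lb/(t+1)$ give a better bound. With them, \eqref{eq:fw} is the recursion familiar from the Frank--Wolfe method \cite{jaggi}, and induction yields $G_t\le4C\lb^2/t$ for $t\ge2$. Summing \eqref{eq:gap} and \eqref{eq:descent} by parts,
\begin{align*}
R(T)&\le G_1+\frac12\sum_{t=2}^TG_t+\sum_{t=1}^T\frac{2C\lb^2}{t+1}\\
&\le\lb\|c\|_1+4C\lb^2\ln(T+1).
\end{align*}
This loses a factor $\log\log T$, but its constant is polynomial in $m$ and $n$ for every binary $A$.
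\end{remark}

\section{LOWER BOUND}\label{sec:lower}

The rate of Theorem~\ref{thm:upper} is optimal already for two links that share one user. Given $\mu,\lb>0$, let
\begin{equation}\label{eq:net}
A=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\quad c_1=c_2=\frac{\lb}{6\mu},\quad{\cal X}_i=[0,c_1].
\end{equation}
This network also satisfies Slater's condition.

\begin{theorem}\label{thm:lower}
There is an absolute constant $T_0$ such that the following holds for all $T\ge T_0$. Consider a link-local algorithm on \eqref{eq:net} and a number $\overline R$. Suppose that, for every choice of strictly increasing, continuously differentiable utilities satisfying Assumptions~\ref{ass:sc} and~\ref{ass:cap}, with probability at least $9/10$ the first $T$ rounds are safe and $R(T)\le\overline R$. Then
\begin{equation}
\overline R\ge\frac{\lb^2}{400\,\mu}\cdot\frac{\ln T}{\ln\ln T}.
\end{equation}
\end{theorem}
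\begin{proof}
Measure prices in units of $\lb/6$, demand in units of $\lb/(6\mu)$, and utility in units of $\lb^2/(36\mu)$. Then $\mu=1$, $\lb=6$, and $c=e_2$. We must show $\overline R\ge0.09\ln T/\ln\ln T$. The right side exceeds $1$ for large $T$, so we may assume $\overline R\ge1$.

\emph{1) Instances.} For $\epsilon\in(0,1/4]$ and $z\in\{2\}\cup(4,5)$, instance $(\epsilon,z)$ is given on $[0,1]$ by
\begin{gather*}
f_1'(x)=2-x+4\min\{1,(1-x)/\epsilon\},\\
f_2'(x)=2-x,\qquad f_3'(x)=z-x .
\end{gather*}
These derivatives are continuous, take values in $[1,6]$, and have slopes at most $-1$. Hence both assumptions hold.

Fix the seed, and run the algorithm for $T$ rounds with the demand of user~3 set to zero. Let $\alpha_t,\rho_t$ be the price and slack of link~1 in this \emph{isolated run}, and let $\beta_t,\sigma_t$ be those of link~2. Both slacks are nonnegative. Because the algorithm is link-local, \emph{$\beta_t$ and $\sigma_t$ do not depend on $\epsilon$}. The form of the utilities gives
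\begin{equation}\label{eq:facts}
\begin{gathered}
\alpha_t\le5\Rightarrow\rho_t\le\epsilon,\qquad\alpha_t\ge2\Rightarrow\rho_t\ge\epsilon/5,\\
\beta_t\ge2\Rightarrow\sigma_t=1 .
\end{gathered}
\end{equation}
Put $\pi_t=\alpha_t+\beta_t$. User~3 demands nothing at prices of at least $z$. The true prices on instance $(\epsilon,z)$ therefore equal the isolated ones up to and including the first round with $\pi_t<z$. Let $\tau_\epsilon$ be the first $t\le T$ with $\pi_t<4$, or $\infty$ if there is none.

Let $E_\epsilon$ be the event that both of the following hold:
\begin{itemize}
\item the run on $(\epsilon,2)$ is safe and has regret at most $\overline R$;
\item the set of $z\in(4,5)$ for which the run on $(\epsilon,z)$ is safe has Lebesgue measure at least $1/2$.
\end{itemize}
By Fubini's theorem, the unsafe values of $z$ have expected measure at most $1/10$. By Markov's inequality, the second condition fails with probability at most $1/5$. Thus $\Pr(E_\epsilon)\ge7/10$.

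\emph{2) Safety limits the speed of $\pi_t$.} Suppose that $\tau_\epsilon\le T$, that $z\in(4,5)$, and that the run on $(\epsilon,z)$ is safe. Let $t\le\tau_\epsilon$ be the first round with $\pi_t<z$. User~3 then demands $\min\{1,z-\pi_t\}$, which cannot exceed $\min\{\rho_t,\sigma_t\}$. Since $\alpha_t\le\pi_t<5$, we have $\rho_t\le\epsilon<1$. Hence $z\in(\pi_t,\pi_t+\min\{\epsilon,\sigma_t\}]$. These intervals cover all safe values of $z$, so on $E_\epsilon$,
\begin{equation}\label{eq:speed}
\tau_\epsilon\le T\ \Longrightarrow\ \sum_{t\le\tau_\epsilon}\min\{\epsilon,\sigma_t\}\ge\frac12 .
\end{equation}

\emph{3) Delay causes regret.} On instance $(\epsilon,2)$, the demand in a round $t<\tau_\epsilon$ is $(1-\rho_t,1-\sigma_t,0)$. The point $(1,1,0)$ is feasible and $f_1',f_2'\ge1$, so such a round has regret at least $\rho_t+\sigma_t$. All other rounds of a safe run have nonnegative regret. Therefore, on $E_\epsilon$,
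\begin{equation}\label{eq:delay}
\sum_{t\le\min\{\tau_\epsilon-1,\,T\}}(\rho_t+\sigma_t)\le\overline R .
\end{equation}
Each term is at least $\epsilon/5$ by \eqref{eq:facts}, since $\pi_t\ge4$ forces $\alpha_t\ge2$ or $\beta_t\ge2$.

\emph{4) Link 2 pays for every scale.} Let $\epsilon_0=1/(4T)$. On $E_{\epsilon_0}$, \eqref{eq:speed} forces $\tau_{\epsilon_0}=\infty$, and then \eqref{eq:delay} gives $\sum_{t\le T}\sigma_t\le\overline R$.

Next let $B=24\overline R$, $K=\lfloor\ln T/\ln B\rfloor$, and $\epsilon_k=1/(4B^{k-1})$ for $k\in[K]$. On $E_{\epsilon_k}$, the sum in \eqref{eq:delay} has at most $5\overline R/\epsilon_k\le B^k-1$ terms. Hence $\tau_{\epsilon_k}\le B^k\le T$. The rounds $t\le B^{k-1}$ contribute at most $1/4$ to the sum in \eqref{eq:speed}, so
\begin{equation*}
\sum_{B^{k-1}<t\le B^k}\sigma_t\ge\frac14\quad\text{on }E_{\epsilon_k}.
\end{equation*}
These $K$ windows are disjoint, the sequence $\sigma_t$ is the same for all $\epsilon$, and $\Pr(E_{\epsilon_0}\cap E_{\epsilon_k})\ge2/5$. It follows that
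\begin{equation*}
\overline R\ge\mathbb E\Big[\mathbf 1_{E_{\epsilon_0}}\sum_{t\le T}\sigma_t\Big]\ge\frac K{10}.
\end{equation*}
Thus either $24\overline R\ge\ln T$, or $10\overline R+1\ge\ln T/\ln\ln T$. Both imply the claim for large $T$.
\end{proof}

If an algorithm is safe almost surely, Markov's inequality shows that its worst-case expected regret is at least one tenth of this bound. Together with Theorem~\ref{thm:upper}, the minimax regret of safe link-local pricing on \eqref{eq:net} is
\begin{equation*}
\Theta\Big(\frac{\lb^2}{\mu}\cdot\frac{\log T}{\log\log T}\Big),
\end{equation*}
with absolute implied constants. This also limits the acceleration asked about in \cite{sdgm}. No safe link-local method has suboptimality ${\cal O}(t^{-1-a})$ with $a>0$ uniformly over the utilities, since its regret would be bounded.

\begin{remark}\label{rem:bit}
The lower bound is caused by the lack of communication. Suppose the links may evaluate one common Boolean AND per round. Run Algorithm~\ref{alg:sdgm} from $\delta_1=\lb$, and start a new phase with half the step size after each round in which $s_j^t\min\{\lambda_j^t,\delta_t\}\le2C\delta_t^2$ for all $j$. Let phase $k$ start at $t_k$ and have step $\gamma_k=2^{1-k}\lb$.

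A round that does not end its phase has $W_t>2C\gamma_k^2$, so $W_t\le2(G_t-G_{t+1})$. The last round has $W_t\le2mC\gamma_k^2$. The run is also $mC$-regular, and with $\theta$ defined from $mC$, \eqref{eq:above} and \eqref{eq:below} give $G_{t_{k+1}}\le\frac54\theta(\gamma_k)$. By \eqref{eq:gap} and Lemma~\ref{lem:settle}(b),
\begin{align*}
R(T)&\le2\lb\sum_k\Big(\frac{G_{t_k}}{\gamma_k}+mC\gamma_k\Big)\\
&\le2\lb\|c\|_1+112\,m\chi C\lb^2\quad\text{for all }T.
\end{align*}
\end{remark}

\section{GENERAL LINEAR CONSTRAINTS}\label{sec:real}

Now let $A\in\mathbb R^{m\times n}$ have nonzero columns, and let $c\in\mathbb R^m$. Raising one price can now increase the load on another link. High prices need not be safe, and the proof of Proposition~\ref{prop:safe} fails. We replace Assumptions~\ref{ass:sc} and~\ref{ass:cap} by the following one. A strictly safe initial price is also assumed in \cite{spnum}.

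\begin{assumption}\label{ass:real}
Each $f_i$ is $\mu$-strongly concave on ${\cal X}_i$. The links know a price $\lambda^1\ge0$ and numbers $\underline s,U>0$ such that $s^1\ge\underline s\,e_m$ and $(\lambda^1)^\top s^1\le U$.
\end{assumption}

In this section $q$ is defined with ${\cal Y}_i={\cal X}_i$, so $\nabla q(\lambda^t)=s^t$ always holds. Let ${\cal B}$ be the set of columns of $[A\ \ I]$, each scaled to unit length. Consider the matrices $P_{\cal U}+bb^\top$, where $b\in{\cal B}$ and ${\cal U}$ is spanned by a possibly empty subset of ${\cal B}$. Let $\zeta\in(0,1]$ be the smallest nonzero eigenvalue among them, and set
\begin{gather*}
\kappa=\sqrt m\,5^m\zeta^{-m^2},\quad\eta=\frac{\mu}{\sum_i\|a_i\|^2},\quad C'=\frac{2m\kappa^2}{\eta},\\
\gamma=\frac{\underline s}{3C'},\qquad\lb=\max\{\gamma,\,3U/\underline s\}.
\end{gather*}
The links follow the staircase with initial step $\gamma$ and use the link-local update
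\begin{equation}\label{eq:update}
\lambda_j^{t+1}=[\lambda_j^t-\delta_t]_++u_j^t,\qquad u_j^t=[2\kappa\delta_t-\eta s_j^t]_+ .
\end{equation}

\begin{theorem}\label{thm:real}
Under Assumption~\ref{ass:real}, the update \eqref{eq:update} is safe, and $R(T)\le41\,\chi C'\lb^2K_T$ for all $T\ge1$.
\end{theorem}

The corrections $u^t$ turn out to evolve by averaged projections onto hyperplanes with normals in ${\cal B}$. Orbits of such projections are known to be bounded \cite{adw,meshulam}. We prove the quantitative form that we need.

\begin{lemma}\label{lem:proj}
Start at the origin and project successively onto finitely many hyperplanes $\{v:b^\top v=\beta\}$ with $b\in{\cal B}$ and $|\beta|\le1$. The resulting point has norm at most $5^m\zeta^{-m^2}$.
\end{lemma}
\begin{proof}
Let $Q$ be a product of maps $I-bb^\top$, $b\in{\cal B}$, whose normals span a space ${\cal V}$ of dimension $d$. We claim that
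\begin{equation}\label{eq:loss}
\|v\|^2-\|Qv\|^2\ge\zeta^d\|P_{\cal V}Qv\|^2\quad\text{for all }v.
\end{equation}
This is trivial for $d=0$. For $d\ge1$, consider the first projection at which the normals used so far span ${\cal V}$. Let $b$ be its normal, $v'$ its input, and ${\cal U}$ the span of the earlier normals. By induction, the total loss in squared norm is at least
\begin{equation*}
\zeta^{d-1}\|P_{\cal U}v'\|^2+(b^\top v')^2\ge\zeta^d\|P_{\cal V}v'\|^2 .
\end{equation*}
No factor of $Q$ increases the norm of the component in ${\cal V}$, so \eqref{eq:loss} follows. In particular, $Q$ contracts ${\cal V}$ by the factor $(1+\zeta^m)^{-1/2}\le1-\zeta^m/4$.

Let $r_d$ be the supremum of the final norm over sequences whose normals span at most $d$ dimensions, so $r_0=0$. Take a sequence whose normals span a space ${\cal V}$ of dimension $d$. Its orbit stays in ${\cal V}$. Cut it into consecutive shortest blocks that span ${\cal V}$, followed by a remainder that does not. Each block acts as $v\mapsto Qv+h$, with $Q$ as above and $\|h\|\le r_{d-1}+1$. After the complete blocks, the norm is therefore at most $4\zeta^{-m}(r_{d-1}+1)$. The remainder is nonexpansive and adds at most $r_{d-1}$. Hence $r_d+1\le5\zeta^{-m}(r_{d-1}+1)$, which proves the lemma.
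\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:real}:}

\emph{1) Safety.} Let ${\cal K}$ be the convex hull of all points reachable as in Lemma~\ref{lem:proj}, but with offsets $|\beta|\le\sqrt m$. It contains $0$, and by scaling it lies in the ball of radius $\kappa$. Each of these projections is affine, so it maps ${\cal K}$ into itself. Setting a coordinate to zero is one of them. By convexity, ${\cal K}$ is then closed under multiplying any coordinate by a number in $[0,1]$.

We prove by induction that $u^t\in\delta_t{\cal K}$. This implies $\eta s_j^t\ge2\kappa\delta_t-u_j^t\ge\kappa\delta_t>0$, and hence safety. Since $\eta\underline s\ge2\kappa\gamma$, we have $u^1=0$.

Assume the claim at time $t$, and write $\delta=\delta_t$ and $w_j=\min\{\lambda_j^t,\delta\}$. Then $h:=\lambda^{t+1}-\lambda^t=u^t-w$. Demand is monotone and Lipschitz, so $x_i^{t+1}-x_i^t=-\xi_ia_i^\top h$ for some $\xi_i\in[0,1/\mu]$. Consider
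\begin{equation*}
y:=u^t-\eta(s^{t+1}-s^t)=u^t-\eta\sum_i\xi_ia_ia_i^\top(u^t-w).
\end{equation*}
Because $\sum_i\eta\xi_i\|a_i\|^2\le1$, this is a convex combination of $u^t$ and its projections onto the hyperplanes $\{v:a_i^\top v=a_i^\top w\}$. As $\|w\|\le\sqrt m\,\delta$, we get $y\in\delta{\cal K}$.

The vector $\tilde u=[2\kappa\delta e_m-\eta s^{t+1}]_+$ satisfies $0\le\tilde u\le[y]_+$, so $\tilde u\in\delta{\cal K}$ too. If $\delta_{t+1}=\delta$, then $u^{t+1}=\tilde u$. Otherwise $\delta_{t+1}\le\delta/2$, and $\eta s_j^{t+1}\ge\kappa\delta\ge2\kappa\delta_{t+1}$ for all $j$ gives $u^{t+1}=0$. This completes the induction.

\emph{2) Descent.} We have $s_j^tu_j^t\le\kappa^2\delta_t^2/\eta$ and $\|h\|_\infty\le\kappa\delta_t$. Also $\|A^\top h\|^2/\mu\le\|h\|^2/\eta$. So \eqref{eq:smooth} gives \eqref{eq:descent} with constant $C'$.

\emph{3) Bounded prices.} Increasing $U$ if necessary, assume $U=\lb\,\underline s/3=C'\gamma\lb$. Let $F_t=q(\lambda^t)-f(x^1)$. Then $F_1\le U$, and by the definition of $q$,
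\begin{equation*}
F_t\ge(\lambda^t)^\top s^1\ge\underline s\,\|\lambda^t\|_\infty .
\end{equation*}
Thus $F_t\le3U$ implies $\lambda^t\in\Lambda$. We prove $F_t\le3U$ by induction. If $F_t\le2U$, then $F_{t+1}\le2U+C'\gamma^2\le3U$. If $2U<F_t\le3U$, then convexity and \eqref{eq:gap} give
\begin{equation*}
U<F_t-F_1\le(\lambda^t)^\top s^t\le\lb W_t/\delta_t .
\end{equation*}
Hence $W_t>C'\gamma\delta_t\ge C'\delta_t^2$, and $F_{t+1}\le F_t$.

\emph{4) Regret.} The run is $C'$-regular. By \eqref{eq:gap}, $G_1\le U=C'\gamma\lb$, and then $G_2\le C'\lb^2$ by \eqref{eq:fw}. Lemma~\ref{lem:sum} yields $R(T)\le C'\lb^2+40\chi C'\lb^2K_T$. \hfill$\blacksquare$

\section{CONCLUSIONS}

We showed that safe pricing for NUM by links that do not communicate has minimax regret $\Theta(\log T/\log\log T)$, and that the SDGM attains this rate with staircase step sizes. From a strictly safe initial price, the same rate is attainable for arbitrary linear constraints.

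The dependence on the network is not settled. The constant in Theorem~\ref{thm:upper} is polynomial in $m$ and $n$ for totally unimodular matrices, but it can be exponential in $m$ in general, and the constant in Theorem~\ref{thm:real} is larger still. It is open whether the optimal rate holds with a polynomial constant for every binary matrix, as the logarithmic rate of Remark~\ref{rem:log} does. Vector-valued demands are also open, because Lemma~\ref{lem:level} relies on each user responding to a scalar price.

\end{document}
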